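# A Short Proof of the Phase Transitions in Learning and Earning under Price Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price protection guarantee obliges a seller to refund a customer if the price falls within $M$ time steps of the purchase. Feng, Zhu, and Jasin showed that a seller who must learn the best of $K$ prices over $T$ time steps under this guarantee has optimal regret $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$. With two prices, their bounds differ by only a $\log\log T$ factor. We give a short, self-contained proof of both statements that handles all $K$ at once. The lower bound comes from one inequality, valid for every $M$, whose change of measure is an application of Cauchy–Schwarz. The upper bound comes from one inequality for plain phased elimination, in which a failed confidence interval is charged according to how far it misses. The only outside result needed is Hoeffding's inequality. The argument also sharpens the logarithmic factors for general $K$.

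## 1. Introduction

A seller who does not know her demand has to learn it by trying different prices. In the standard model, a trial costs only the revenue forgone while a poor price is posted. Many retailers, however, promise to pay back the difference if the price falls soon after a sale. A trial of a high price then has a second cost, because returning to a lower price triggers refunds.

Feng, Zhu, and Jasin (2022, 2025) determined how much this promise costs. With $K$ prices, a horizon $T$, and a protection period $M$, the optimal regret has three phases, up to logarithmic factors. It stays at $\sqrt{KT}$ for short protection periods, then grows like $M$, and finally levels off at $K^{1/3}T^{2/3}$.

Their proof treats two prices and $K$ prices separately, and divides each further by the size of $M$. The lower bounds use four constructions together with the classic bandit lower bound. The two-price upper bound uses an algorithm with asynchronous exploration and elimination schedules. The $K$-price upper bound uses three sub-algorithms and imports the regret guarantees of two of them. This paper shows that one argument in each direction is enough.

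### 1.1. Main Contributions

Table 1 lists the bounds we prove. They imply all the rates in Theorems 1–4 and Corollaries 1–2 of Feng et al. (2022). Statement numbers and comparisons refer to that arXiv version throughout.

| Number of prices | $2$ | $K$ |
|---|---|---|
| Lower bound | $\Omega(\sqrt T+\min\{M,T^{2/3}\})$ | $\Omega(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$ |
| Upper bound | $O(\sqrt T+\min\{M\log\log T,T^{2/3}\})$ | $O(\sqrt{KT\log K}+\min\{M\log\log T,K^{1/3}T^{2/3}\sqrt{\log K}\})$ |

*Table 1. Bounds on the optimal regret. The two-price column is a special case of the $K$-price column.*

1. We prove the lower bound with one family of instances, indexed by a sample size $n$ and independent of $M$. Two values of $n$ give the two terms of the bound. The proof needs no KL chain rule, no stopped sample space, and no earlier bandit lower bound.

2. We prove the upper bound with one elimination rule and one regret inequality that holds for any phase lengths. The analysis does not locate the phase in which a suboptimal price should be dropped, and it does not condition on a good event. Our policy differs from the LEAP algorithm of Feng et al., and we make no claim about LEAP itself.

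3. The shorter proof gives slightly more. For every $K$, the term $\sqrt{KT\log K}$ has no $\log T$ factor while the refund term is at most $O(M\log\log T)$. For two prices, the $\log\log T$ gap closes once $M\ge T^{1/2+\eta}$ for a fixed $\eta>0$.

The complete proofs are in Appendices A–C.

### 1.2. Related Work

Most of our ingredients have appeared before. Our contribution is to combine them so that the case analyses disappear.

**Learning under Price Protection:** The model and the theorem are due to Feng et al. (2022, 2025), and we keep several of their ideas. Our hard instances have the same form as theirs, with a deterministic low price and noisy high prices. The observation that a seller who has explored high prices must either pay refunds or abandon the low price is theirs, as is the counting of refunds by runs. So are posting prices in increasing order within a phase and using explore-then-commit for large $M$. Feldman et al. (2016) and Koren et al. (2017) study related costs of price changes caused by patient buyers.

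**Elimination and Batched Bandits:** Successive elimination, and the device of tracking the best surviving arm, go back to Even-Dar et al. (2006). Auer and Ortner (2010) analyze a phased version for regret. Grids with $O(\log\log T)$ phases appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016), and Gao et al. (2019). In particular, Perchet et al. obtain $O(\sqrt T)$ regret for two arms with $O(\log\log T)$ switches, from which the bound $O(\sqrt T+M\log\log T)$ can also be deduced. We prove what we need directly, for all $K$. Integrating the amount by which a confidence bound fails is an idea from the analysis of MOSS (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Chapter 9).

**Bandit Lower Bounds:** The rate $\sqrt{KT}$ is due to Auer et al. (2002). Changing measure on an event where one arm is rarely sampled is classical (Lai and Robbins 1985, Mannor and Tsitsiklis 2004). Restricting attention to the first few samples of that arm follows Slivkins (2019, Chapter 2), and Feng et al. use this restriction for two prices.

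## 2. Problem Formulation

We work in the model of Feng et al. (2022).

### 2.1. Notations

Write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\log\log T$ stands for $\max\{1,\log\log T\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute unless a subscript says otherwise. A tilde hides logarithmic factors.

We use Hoeffding's inequality (Hoeffding 1963): if $\bar X$ is the average of $m$ i.i.d. variables in $[0,1]$, then $\Pr(|\bar X-\mathbb E\bar X|>x)\le 2e^{-2mx^2}$ for all $x>0$.

### 2.2. Model

**Prices and Demand:** The seller knows the horizon $T$, the integer $M\ge0$, and prices $p_1<\dots<p_K$ in $[0,1]$. At step $t$, her policy $\pi$ chooses a price $p_{i_t}$ using past observations and, possibly, a random seed. She then observes a fresh demand $D_t\in[0,1]$, drawn from an unknown distribution that depends only on that price. We call $p_{i_t}D_t$ the *reward*. Price $k$ has mean reward $\lambda_k$ and *gap* $\lambda^*-\lambda_k$, where $\lambda^*=\max_k\lambda_k$.

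**Refunds:** The customer of step $t$ ends up paying the lowest price posted in steps $t$ through $t+M$. The seller therefore returns a total of

$$\mathtt{Refund}=\sum_{t=1}^T\Big(p_{i_t}-\min_{t\le s\le\min\{t+M,T\}}p_{i_s}\Big)D_t .$$

**Objective:** Regret is $T\lambda^*$ minus the expected total reward net of refunds. Equivalently,

$$\mathtt{Regret}(\pi)=\mathbb E[\mathtt{Loss}],\qquad \mathtt{Loss}=\sum_{t=1}^T(\lambda^*-\lambda_{i_t})+\mathtt{Refund}.$$

Every term of $\mathtt{Loss}$ is nonnegative. The optimal regret is

$$R^*(T,M,K)=\sup_{\text{prices}}\ \inf_\pi\ \sup_{\text{demands}}\ \mathtt{Regret}(\pi).$$

**Standing Convention:** We assume $2\le K\le T$ and put $N=T/K\ge1$. The upper bounds are trivial otherwise, since regret is zero for $K=1$ and at most $T\le\sqrt{KT}$ for $K>T$.

## 3. Price Protection with Any Number of Prices

Section 3.1 gives the lower bound. Section 3.2 describes the policy, Section 3.3 bounds its regret, and Section 3.4 deduces the phase transitions.

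### 3.1. Lower Bound

**Theorem 1.** *Let $p_1=1/2$ and $p_2,\dots,p_K\in[3/4,1]$. For every $M\ge0$ and every policy $\pi$, there are demand distributions under which*

$$\mathtt{Regret}(\pi)=\Omega\big(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\}\big).$$

*Proof Sketch.* Appendix A shows that, for every real $n\in[1,N]$, some instance has

$$\mathtt{Regret}(\pi)\ \ge\ \frac1{1024e}\min\Big\{\frac T{\sqrt n},\ K\sqrt n+\min\{M,Kn\}\Big\}.\tag{1}$$

The gaps are of order $1/\sqrt n$. A seller who spends fewer than about $Kn$ steps of the first half on high prices may overlook a good one, and loses order $T/\sqrt n$. A seller who spends more is hurt when $p_1$ is best. Either she avoids $p_1$ in the second half and again loses order $T/\sqrt n$, or she pays order $K\sqrt n$ for exploration and $\min\{M,Kn\}$ in refunds. The theorem follows by taking $n=N$ and $n=N^{2/3}$. ∎

**Remark 1 (Why No Chain Rule Is Needed).** Refunds depend on the total number of high-price steps. Feng et al. stop the process when this total reaches a threshold, and then decompose the KL divergence of the stopped history. We first use averaging to find one price that, with constant probability, is posted at most $n$ times. The change of measure then involves only $\lfloor n\rfloor$ independent two-valued variables.

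### 3.2. Elimination by Ascending Sweeps (SWEEP)

A *schedule* is a list of real numbers $n_1,\dots,n_B\in[1,N]$. We always append $n_{B+1}=N$, and define the confidence radii

$$\epsilon_b=\sqrt{\frac{\log(T/n_{b+1})}{2n_b}},\qquad b\in[B].\tag{2}$$

> **Algorithm 1 (SWEEP).** Start with $S_1=[K]$, and halt as soon as $T$ steps have been used.
>
> For each phase $b=1,\dots,B$:
>
> 1. Go through the prices in $S_b$ in increasing order, posting each for $\lceil n_b\rceil$ consecutive steps. Let $\hat\lambda_{k,b}$ be the average reward of price $k$ in this phase.
> 2. Set $S_{b+1}=\{k\in S_b:\ \hat\lambda_{k,b}\ge\max_{j\in S_b}\hat\lambda_{j,b}-2\epsilon_b\}$.
>
> In phase $B+1$, post any one price from $S_{B+1}$ until the end.

Let $L=1+\lfloor\log_{3/2}\log(eN)\rfloor$, so that $L=O(\log\log T)$. We use one of two schedules.

**Case 1. $ML\le K^{1/3}T^{2/3}\sqrt{\log K}$.** Take $B=L$ and

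$$n_b=\max\{1,Ne^{1-y_b}\},\qquad y_b=(3/2)^{L+1-b}.\tag{3}$$

At $b=L+1$, this formula gives $n_{L+1}=N$, as required.

**Case 2. $ML>K^{1/3}T^{2/3}\sqrt{\log K}$.** Take $B=1$ and $n_1=N^{2/3}$.

### 3.3. Regret Analysis and Design Rationale

Both cases are covered by the following inequality.

**Proposition 1.** *For every schedule, price set, and choice of demand distributions,*

$$\mathtt{Regret}(\mathrm{SWEEP})\ \le\ 2Kn_1+12K\sum_{b=1}^B n_{b+1}\epsilon_b+\sum_{b=1}^B\min\{M,2Kn_b\}.\tag{4}$$

*Proof Sketch.* Let $W_b$ be the amount by which the largest estimation error in phase $b$ exceeds $\epsilon_b$. On every sample path, each price in $S_{b+1}$ has gap at most $4\epsilon_b+2(W_1+\dots+W_b)$. Hoeffding's inequality gives $T\,\mathbb EW_b\le2Kn_{b+1}\epsilon_b$. Only the last $M$ customers of a phase can be refunded. Appendix B gives the complete proof. ∎

Substituting the two schedules into (4), as we do in Appendix C, yields the upper bound.

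**Theorem 2.** *For every $M\ge0$, price set, and choice of demand distributions, SWEEP with the schedule of Section 3.2 has regret*

$$O\Big(\sqrt{KT\log K}+\min\big\{M\log\log T,\ K^{1/3}T^{2/3}\sqrt{\log K}\big\}\Big).$$

**Remark 2 (Charging Errors by Their Size).** With two prices, charging $T$ for each failed confidence interval would call for failure probabilities of order $T^{-1/2}$, at the cost of a factor $\sqrt{\log T}$. Perchet et al. and Feng et al. avoid this by finding the time at which the gap becomes detectable and examining the errors possible before and at that time. Here a failure costs only $2W_b$ per step, even if it removes the best price. The radius (2) makes the expected cost of failures comparable to the cost of the next phase.

**Remark 3 (The Ratio $3/2$).** Ratio $2$ in (3) would give essentially the usual batched grid, on which the quantities $n_{b+1}/\sqrt{n_b}$ are equal. With ratio $3/2$, they decay rapidly as one moves back from the last phase, and the number of phases grows by only a constant factor. This is why testing only at the ends of phases suffices.

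### 3.4. Phase Transitions and Discussions

Theorems 1 and 2 together recover the main result of Feng et al.

**Corollary 1.** *For two prices,*

$$\Omega\big(\sqrt T+\min\{M,T^{2/3}\}\big)\ \le\ R^*(T,M,2)\ \le\ O\big(\sqrt T+\min\{M\log\log T,T^{2/3}\}\big).$$

*For all $2\le K\le T$,*

$$R^*(T,M,K)=\tilde\Theta\big(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\}\big).$$

The two transitions occur at $M=\sqrt{KT}$ and $M=K^{1/3}T^{2/3}$. These are the values of $T/\sqrt n$ at the two sample sizes used in (1).

**Comparison of Logarithmic Factors:** In the three ranges of $M$, the proof of Theorem 4 of Feng et al. gives bounds of order

$$\sqrt{KT}\log K+M\log T,\qquad \sqrt{KT\log T}\,\log K+M\log\log T,\qquad K^{1/3}T^{2/3}\sqrt{\log K}.$$

Theorem 2 implies each of them.

**An Exact Rate for Two Prices:** Fix $\eta>0$, and suppose $K=2$ and $M\ge T^{1/2+\eta}$. Choose $B=B(\eta)\ge1$ with $1/(2-2^{-B})<1/2+\eta$. Use the standard grid $n_b=a^{2-2^{1-b}}$, where $a=N^{1/(2-2^{-B})}$. Then $n_1=n_{b+1}/\sqrt{n_b}=a$ for all $b\in[B]$, so (4) is $O(B(a\sqrt{\log T}+M))=O_\eta(M)$. Together with Corollary 1, this gives $R^*(T,M,2)=\Theta_\eta(\min\{M,T^{2/3}\})$ in this range.

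## 4. Conclusion

The phase transitions under price protection follow from inequalities (1) and (4). Each holds for all $M$ and all $2\le K\le T$, and the different regimes appear only when sample sizes are substituted. The argument does not decide whether the remaining factors, $\sqrt{\log K}$ and the $\log\log T$ near the first transition, are necessary.

# Appendix: Complete Proofs

## A. Proof of Theorem 1

Fix a policy and a real number $n\in[1,N]$. Put

$$\Delta=\frac1{10\sqrt n},\qquad h=\frac{Kn}4\le\frac T4,\qquad G=\min\Big\{\frac{\Delta T}4,\ \Delta h+\frac{\min\{M,h\}}{16}\Big\}.$$

We show that one of $K$ instances has regret at least $G/(16e)$. This gives (1), because $G$ is at least $1/64$ times the minimum in (1).

**Step 1. Instances.** Demand at $p_1=1/2$ is always $1$, so $\lambda_1=1/2$. Call the other prices *high*. A high price yields reward $1/4$ or $3/4$. Its demand is this reward divided by the price, and so lies in $[1/4,1]$.

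In instance $1$, each high price yields $3/4$ with probability $1/2-2\Delta$, so its mean reward is $1/2-\Delta$. Instance $k\ge2$ differs only at price $k$, where the probability is $1/2+2\Delta$ and the mean reward is $1/2+\Delta$. Write $\Pr_k$ and $\mathbb E_k$ for instance $k$.

Call steps $1,\dots,\lceil T/2\rceil$ the *first half*. Let $H_k$ count the uses of price $k$ in the first half, and let $H=\sum_{k\ge2}H_k$.

**Step 2. Exploration Is Costly.** We claim that in instance $1$, $H>h$ implies $\mathtt{Loss}\ge G$.

If $p_1$ is never posted in the second half, that half contributes $\Delta\lfloor T/2\rfloor\ge\Delta T/4$ to the loss.

Otherwise, split the high-price steps before the last use of $p_1$ into maximal runs, of lengths $r_1,r_2,\dots$. Then $\sum_jr_j\ge H>h$. Each run is followed immediately by $p_1$, so its last $\min\{M,r_j\}$ customers each get back at least $\frac14\cdot\frac14$. Hence

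$$\mathtt{Refund}\ge\frac1{16}\sum_j\min\{M,r_j\}\ge\frac{\min\{M,h\}}{16}.$$

The gaps contribute a further $\Delta H\ge\Delta h$, which proves the claim.

If $\Pr_1(H>h)\ge1/2$, instance $1$ has regret at least $G/2$, and we are done. Assume from now on that $\Pr_1(H\le h)>1/2$.

**Step 3. Some Price Is Rarely Tried.** For $k\ge2$, let $A_k=\{H\le h,\ H_k\le n\}$. When $H\le h$, at most $h/n=K/4\le(K-1)/2$ high prices have $H_k>n$, so at least half of the events $A_k$ occur. Taking expectations, we can fix a $k\ge2$ with $\Pr_1(A_k)\ge1/4$.

**Step 4. That Price May Be the Best.** Draw in advance the policy's seed and independent rewards $X_{j,s}$, where $X_{j,s}$ is returned by the $s$-th use of price $j$. These determine the whole history, including demands and refunds.

The event $A_k$ does not depend on any $X_{k,s}$ with $s>n$: if the policy requests such a reward in the first half, $A_k$ has already failed. Among the remaining variables, instances $1$ and $k$ differ only in the law of $(X_{k,s})_{s\le n}$. Let $\Lambda$ be the likelihood ratio of this vector, with instance $1$ in the numerator. By independence and $\Delta\le1/10$,

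$$\mathbb E_k\Lambda^2=\Big(1+\frac{(4\Delta)^2}{1/4-4\Delta^2}\Big)^{\lfloor n\rfloor}\le(1+100\Delta^2)^n=(1+1/n)^n\le e.$$

The Cauchy–Schwarz inequality gives

$$\tfrac14\le\Pr\nolimits_1(A_k)=\mathbb E_k[\Lambda\mathbf 1_{A_k}]\le\sqrt{e\Pr\nolimits_k(A_k)},$$

so $\Pr_k(A_k)\ge1/(16e)$. On $A_k$, price $p_1$ is posted at least $T/2-h\ge T/4$ times, and its gap in instance $k$ is $\Delta$. Thus $\mathtt{Loss}\ge\Delta T/4\ge G$ on $A_k$, and instance $k$ has regret at least $G/(16e)$. This proves (1).

**Step 5. Two Sample Sizes.** For $n=N$, we have $T/\sqrt n=K\sqrt n=\sqrt{KT}$, so (1) gives $\Omega(\sqrt{KT})$. For $n=N^{2/3}$, we have $T/\sqrt n=Kn=K^{1/3}T^{2/3}$, so (1) gives $\Omega(\min\{M,K^{1/3}T^{2/3}\})$. The larger of these two bounds is at least half their sum. ∎

## B. Proof of Proposition 1

If the horizon ends early, let the first $B$ phases finish on fictitious demands so that all estimates are defined. Only the first $T$ steps are charged. Each phase $b\le B+1$ has at most $2Kn_b$ steps, since $\lceil n_b\rceil\le2n_b$ and $Kn_{B+1}=T$.

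**Step 1. Refunds.** Prices never fall within a phase. A refunded customer must therefore be among the last $M$ customers of some phase $b\le B$. Each refund is at most $1$, so

$$\mathtt{Refund}\le\sum_{b=1}^B\min\{M,2Kn_b\}.\tag{5}$$

**Step 2. Gaps.** Define the overshoot and the best surviving mean by

$$W_b=\Big(\max_{k\in S_b}|\hat\lambda_{k,b}-\lambda_k|-\epsilon_b\Big)^+,\qquad m_b=\max_{k\in S_b}\lambda_k .$$

Let $i\in S_b$ attain $m_b$. For every $k\in S_b$,

$$m_b-\lambda_k\le(\hat\lambda_{i,b}-\hat\lambda_{k,b})+2\epsilon_b+2W_b.\tag{6}$$

This has two consequences.

- Every $k\in S_{b+1}$ satisfies $m_b-\lambda_k\le4\epsilon_b+2W_b$, because the difference in parentheses is then at most $2\epsilon_b$.
- We have $m_b-m_{b+1}\le2W_b$. This is clear if $i$ survives. Otherwise, apply (6) to the empirical leader $k$, which survives and makes the difference in parentheses less than $-2\epsilon_b$.

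Since $m_1=\lambda^*$, every price posted in phase $b+1$ has gap at most $4\epsilon_b+2(W_1+\dots+W_b)$. Gaps in phase $1$ are at most $1$. Summing over the $T$ steps gives

$$\sum_{t=1}^T(\lambda^*-\lambda_{i_t})\le2Kn_1+\sum_{b=1}^B\big(8Kn_{b+1}\epsilon_b+2TW_b\big).\tag{7}$$

**Step 3. Overshoots.** Condition on the history before phase $b$. The samples in phase $b$ are fresh, so Hoeffding's inequality, a union bound, and (2) give, for $u\ge0$,

$$\Pr(W_b>u)\le2Ke^{-2n_b(\epsilon_b+u)^2}\le\frac{2Kn_{b+1}}T\,e^{-4n_b\epsilon_bu}.$$

Integrating over $u$, and using $2n_b\epsilon_b^2=\log(T/n_{b+1})\ge\log K\ge1/2$, we obtain

$$T\,\mathbb EW_b\le\frac{Kn_{b+1}}{2n_b\epsilon_b}\le2Kn_{b+1}\epsilon_b .$$

Taking expectations in (7) and adding (5) proves (4). ∎

## C. Proof of Theorem 2

**Case 1.** The definition of $L$ gives $y_1>\log(eN)\ge y_2$. Hence $n_1=1$, and $n_b=Ne^{1-y_b}$ for $2\le b\le L+1$.

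Fix $b\in[L]$ and write $y=y_{b+1}\ge1$. Then

$$n_{b+1}=Ne^{1-y},\qquad n_b\ge Ne^{1-3y/2},\qquad \log(T/n_{b+1})=\log K+y-1\le2y\log K.$$

Using $e^{-y/4}\le4/y$, we get

$$n_{b+1}\epsilon_b\le\sqrt{eNy\log K}\;e^{-y/4}\le4\sqrt{eN\log K}\;y^{-1/2}.$$

As $b$ varies, $y$ takes the values $1,\ 3/2,\ \dots,\ (3/2)^{L-1}$, so the terms $y^{-1/2}$ sum to less than $6$. Since $K\le K\sqrt N=\sqrt{KT}$, the bound (4) is at most $O(\sqrt{KT\log K})+ML$.

**Case 2.** Here $Kn_1=K^{1/3}T^{2/3}$ and $Kn_2\epsilon_1=K^{1/3}T^{2/3}\sqrt{(\log K)/2}$. So (4) is $O(K^{1/3}T^{2/3}\sqrt{\log K})$.

Case 1 is used exactly when $ML\le K^{1/3}T^{2/3}\sqrt{\log K}$. In both cases, the regret is therefore

$$O\big(\sqrt{KT\log K}+\min\{ML,\ K^{1/3}T^{2/3}\sqrt{\log K}\}\big),$$

and $L=O(\log\log T)$ completes the proof. ∎
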